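# Uniform Consistency of Variable Normal-kernel Estimators with $O(\log n)$ Neighbors: a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** The bandwidth of a kernel density estimator may vary with the point of estimation or with the observation. In both cases the known theorems on uniform consistency ask that a window hold many more than $\log n$ observations. We ask whether this remains necessary when the bandwidths are chosen in the best possible way, none exceeding the distance to the $k^{\text{th}}$ nearest neighbor. For the normal kernel and a uniformly continuous density on $\mathbf R^d$, the condition $k/\log n\to\infty$ is necessary for the first kind of estimator in every dimension, and for the second kind if and only if $d\le4$. For $d\ge5$ an automatic rule is strongly uniformly consistent with $k$ a fixed large multiple of $\log n$. The proof rests on a Harnack inequality that tolerates an exceptional set of finite measure.

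## 1. Introduction

There are two standard ways to adapt a kernel estimator to location. In the first, each point of estimation has its own bandwidth, as in the nearest-neighbor estimator (Loftsgaarden and Quesenberry, 1965). In the second, each observation has its own bandwidth, and the estimate is again a density (Breiman, Meisel and Purcell, 1977). Terrell and Scott (1992) compare the two.

Nolan and Marron (1989) prove uniform consistency for both by one method. Their Corollary 2 accepts any bandwidth function of the first kind within a prescribed range. Their Corollary 3 handles an estimator of the second kind by requiring it to resemble one of the first. Both need the number of observations in a window to grow faster than $\log n$. The same condition appears in Devroye and Wagner (1977) for the nearest-neighbor estimator, in Devroye and Penrod (1986) for the estimator of Breiman et al., and in Einmahl and Mason (2005), who add rates that are uniform in the bandwidth. For a deterministic bandwidth it cannot be weakened (Deheuvels and Mason, 1992; Einmahl and Mason, 2005, Remark 4). When windows hold about $\kappa\log n$ observations, some window is off by a fraction of order $\kappa^{-1/2}$.

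An estimator of the second kind can respond to such an accident, because widening some kernels and narrowing others moves mass from one place to another. This freedom has been used to reduce bias (Abramson, 1982; Giné and Sang, 2010). We ask whether it can cancel the sampling noise, and so remove the condition.

The answer depends on the dimension. Take the normal kernel and a uniformly continuous density, and let no bandwidth exceed the distance to the $k^{\text{th}}$ nearest neighbor, where $k\sim\kappa\log n$ and $\kappa$ is large. As $n\to\infty$, every estimator of the first kind keeps a uniform error of order at least $\kappa^{-1/2}$. The least uniform error for the second kind is of order

$$\kappa^{-2/3},\qquad\kappa^{-1},\qquad\kappa^{-2},\qquad e^{-\Theta(\kappa)}$$

in dimensions one to four. From dimension five on it tends to zero with $\kappa$ fixed.

Informally, giving the kernel at $y$ the variance $t(y)$ adds about $\frac12\Delta(tp)$ to the estimate. To cancel the noise one must therefore solve a Poisson equation, and the Green function is square integrable at infinity just when $d\ge5$. The same integral governs the divisible sandpile (Levine, Murugan, Peres and Ugurcan, 2016). In minimax matching, where mass may be moved in any manner, the critical dimension is two (Leighton and Shor, 1989; Shor and Yukich, 1991). Here each observation controls only the scale of a kernel of fixed shape. The main difficulty is that the sample has empty holes, filling a fixed fraction of a window, in which the estimate must be made correct from outside.

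The proof replaces the sample, locally, by a function of small entropy. Convex duality turns the choice of bandwidths for that function into an inequality for the heat equation. The local choices are then pieced together and rounded.

Section 2 defines the estimators and Sect. 3 states the results. Section 4 gives three examples of configurations that every large sample contains, and these prove the lower bounds. The upper bound is proved in Sect. 5.

## 2. Examples of Location-adaptive Estimators

Throughout, $\xi_1,\xi_2,\ldots$ are independent with a uniformly continuous density $p$ on $\mathbf R^d$. Such a density is bounded and vanishes at infinity. The kernel $K$ is a spherically symmetric probability density with finite second moment, and $K_h(x)=h^{-d}K(x/h)$. Write $\phi_t$ for the centered normal density with covariance $t$ times the identity. The normal kernel is $K=\phi_1$, for which $K_h=\phi_{h^2}$.

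For nonrandom $k=k(n)$ with $1\le k<n$, let $r_k(x)$ be the radius of the smallest closed ball about $x$ that contains $k+1$ of the first $n$ observations. Thus $r_k(\xi_i)$ is the distance from $\xi_i$ to its $k^{\text{th}}$ nearest neighbor.

(2.1) Estimators indexed by location. These have the form

$$\hat p(x)=n^{-1}\sum_{i=1}^nK_{h(x)}(x-\xi_i),\qquad 0<h(x)\le r_k(x).$$

(2.2) Estimators indexed by the observations. These have the form

$$\hat p(x)=n^{-1}\sum_{i=1}^nK_{h_i}(x-\xi_i),\qquad 0<h_i\le r_k(\xi_i).$$

The choice $h_i=r_k(\xi_i)$ gives the estimator of Breiman et al., in the form used by Nolan and Marron. In both families the bandwidths may depend on the whole sample in any way.

(2.3) An automatic estimator. Let $K$ be normal, and let $\tilde p$ be the kernel estimator with constant bandwidth $n^{-1/(2d)}$. Enumerate the vectors with $n$ rational coordinates in $(0,1]$. Use as the ratios $h_i/r_k(\xi_i)$ the first vector that brings $\|\hat p-\tilde p\|_\infty$ within $1/n$ of its infimum over (2.2). There is such a vector by continuity. Call the resulting member of (2.2) $p^*$. It depends only on $k$ and the data.

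## 3. Statement of Results

Define the least relative errors

$$L_n(k)=\inf_{(2.1)}\frac{\|\hat p-p\|_\infty}{\|p\|_\infty},\qquad M_n(k)=\inf_{(2.2)}\frac{\|\hat p-p\|_\infty}{\|p\|_\infty}.$$

The infima are taken separately for each sample, so lower bounds apply even to rules that know $p$. Put

$$\psi_d(\kappa)=\begin{cases}\kappa^{-2/(4-d)},&d\le3,\\ e^{-\kappa},&d=4,\\ 0,&d\ge5.\end{cases}$$

The letters $c$ and $C$ stand for positive constants that depend only on $d$ and $K$ and may change from line to line.

**(1) Theorem.** *Let $K$ be normal. There is a constant $\kappa_0$, depending only on $d$, such that if $p$ is uniformly continuous and $k/\log n\to\kappa\in[\kappa_0,\infty)$, then*

$$\limsup_n M_n(k)\le\psi_d(c\kappa)\quad\textit{almost surely.}$$

**(2) Theorem.** *Let $K$ be a spherically symmetric density with finite second moment, let $p$ be uniformly continuous, and let $k/\log n\to\kappa\in(0,\infty)$. Then, almost surely,*

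(i) $\liminf M_n(k)\ge ce^{1/(2\kappa)}-1$;

(ii) $\liminf M_n(k)\ge\psi_d(C\kappa)$, *if $\kappa\ge1$;*

(iii) $\liminf L_n(k)\ge c\kappa^{-1/2}$, *if $\kappa\ge1$ and $K$ is normal.*

Together the theorems determine the order of $k$ needed for uniform consistency.

**(3) Corollary.** *Let $K$ be normal and let $p$ be any uniformly continuous density.*

(i) *Suppose $d\ge5$. If $k\ge\kappa_0\log n$ eventually, then $\|p^*-p\|_\infty\to0$ almost surely. There is a $\kappa_1>0$, depending only on $d$, such that no estimator (2.2) is uniformly consistent if $\liminf k/\log n<\kappa_1$.*

(ii) *Suppose $d\le4$. If $k/\log n\to\infty$, then $\|p^*-p\|_\infty\to0$ almost surely. Otherwise no estimator (2.2) is uniformly consistent.*

(iii) *In every dimension, no estimator (2.1) is uniformly consistent unless $k/\log n\to\infty$.*

*The negative statements also exclude uniform consistency in probability.*

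To deduce the corollary, note that

$$\|p^*-p\|_\infty\le\|p\|_\infty M_n(k)+2\|\tilde p-p\|_\infty+1/n,$$

and that $\|\tilde p-p\|_\infty\to0$ almost surely (Einmahl and Mason, 2005, Corollary 1). Both $L_n$ and $M_n$ are nonincreasing in $k$. Now compare $k$ with $\lceil\kappa\log n\rceil$ for suitable $\kappa$, along a nonrandom subsequence in the case of the negative statements.

The estimator $p^*$ consults a pilot with wide windows. Theorem 1 therefore concerns what the form (2.2) can achieve, and does not say that $O(\log n)$ observations determine the value of a density. It makes no claim for the particular choice $h_i=r_k(\xi_i)$. We do not know the best constant in Corollary 3(i), or whether Theorem 1 holds for compactly supported kernels.

## 4. Examples

We first fix a scale, which is also used in Sect. 5. Dilating the data changes neither $L_n$ nor $M_n$, so assume $\|p\|_\infty=1$. Suppose $k/\log n\to\kappa\in(0,\infty)$, and put

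$$b=(k/n)^{1/d},\qquad y_i=\xi_i/b,\qquad p_n(y)=p(by).$$

Let $\mu$ place mass $1/k$ at each of $y_1,\ldots,y_n$. Its mean has density $p_n\le1$. With bandwidths measured in units of $b$, (2.2) becomes

$$\hat p(bx)=k^{-1}\sum_iK_{h_i}(x-y_i).\tag{4.1}$$

If a closed ball has $\mu$-mass at most 1, its radius is a permitted bandwidth at its center. If the mass exceeds 1, no larger bandwidth is permitted there.

A *profile* is a bounded measurable function $\rho\ge0$ on $\mathbf R^d$. Its entropy is

$$I(\rho)=\int\Phi(\rho(y))\,dy,\qquad\Phi(s)=s\log s-s+1.$$

We write $|E|$ for Lebesgue measure, and grids consist of half-open cubes. A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. Hence the probability of any event is at most $e\sqrt n$ times its probability for a sample of Poisson size.

**(4) Lemma.** *Fix $\ell>0$ and $s\ge3/\kappa$. Almost surely, for all large $n$, every cube $Q$ in the grid of side $\ell$ with $\int_Qp_n\le e^{-2}s$ satisfies $\mu(Q)\le s$.*

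*Proof.* Put $m_Q=\int_Qp_n$. For the cubes in question, Chernoff's bound gives

$$\mathbf P\{\mu(Q)>s\}\le(em_Q/s)^{ks}\le(em_Q/s)e^{1-ks}.$$

Since $\sum m_Q=n/k$, these probabilities add to at most $n^{-2+o(1)}$. Apply the Borel-Cantelli lemma. $\square$

In particular, if $\kappa\ge1$, then almost surely for large $n$,

$$\mu(Q)\le e^2\quad\text{for every cube $Q$ of the unit grid.}\tag{4.2}$$

The next lemma says that every profile of small enough entropy appears somewhere in the sample. It is a version of one half of the nonstandard functional law of Deheuvels and Mason (1992).

**(5) Lemma.** *Let $Q$ be a cube centered at the origin, and let $\kappa I(\rho)<1$. Almost surely there are points $z_n$, with $p_n(z_n)\to1$, such that the restriction of $\mu'=\mu(z_n+\cdot)$ to $Q$ converges weakly to $\rho(y)\,dy$ on $Q$. If $\rho$ vanishes on an open subset of $Q$, then each compact subset of that set eventually has $\mu'$-mass zero.*

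*Proof.* Choose $x_0$ with $p(x_0)=1$. The ball of radius $1/(b\log n)$ about $x_0/b$ contains $n^{1-o(1)}$ disjoint translates of $Q$, and $p_n\to1$ uniformly on it. Divide $Q$ into $m^d$ equal cells. Call $z+Q$ a match if $z+D$ contains exactly $\lfloor k\int_D\rho\rfloor$ of the $y_i$ for every cell $D$.

For a sample of Poisson size the translates are independent. By Stirling's formula and Jensen's inequality, each is a match with probability at least

$$\exp\{-kI(\rho)-o(k)\}=n^{-\kappa I(\rho)-o(1)}.$$

For the original sample, the probability of no match is therefore at most $e\sqrt n\exp(-n^\gamma)$ for some $\gamma>0$ and all large $n$. Almost surely, then, for each $m$ there is a match for all large $n$. Let $m$ increase slowly enough with $n$. $\square$

### *4.1. A Tight Cluster*

Let $Q$ have volume $v=2e^{-1/(2\kappa)}$, and let $\rho$ equal $2/v$ on $Q$ and 1 elsewhere. Then

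$$I(\rho)=2\log(2/v)-2+v<1/\kappa.$$

Lemma 5 gives $\mu'(Q)\to2$. Eventually every observation in $z_n+Q$ therefore has bandwidth at most the diameter of $Q$. Each of the corresponding kernels puts at least half its mass in a common ball of volume $Cv$. The supremum of (4.1) is thus at least $c/v$, while $p\le1$. This proves Theorem 2(i).

### *4.2. A Broad Excess*

Let $\kappa\ge1$. Take a smooth function $f$ of compact support with $0\le f\le1$ and $\|f\|_2\ge1$, and put

$$\rho=1+\kappa^{-1/2}f/\|f\|_2.$$

Then $1\le\rho\le2$. Also $I(\rho)\le1/(2\kappa)$, because $\Phi(1+s)\le s^2/2$ for $s\ge0$. Apply Lemma 5 with a cube $Q$ that contains the support of $f$ and is a union of cubes of side 2. Each of these eventually has mass greater than 1, so the observations in $z_n+Q$ have bandwidths at most $2\sqrt d$.

Let $A_s$ denote averaging over a ball of radius $s$, and let $Z$ have density $K$. The mean of $f$ over the sphere of radius $s$ about $y$ has derivative $(s/d)A_s\Delta f(y)$ in $s$. For $h\le2\sqrt d$ it follows that $K_h*f\ge(f-\Lambda)_+$, where

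$$\Lambda(y)=\mathbf E\int_0^{2\sqrt d|Z|}\frac sd\,A_s|\Delta f|(y)\,ds.$$

The function $\Lambda$ is continuous, and $\int\Lambda=2\mathbf E|Z|^2\,\|\Delta f\|_1$. Integrate (4.1) against $f(\cdot-z_n)$ and use $p\le1$. For every permitted choice of bandwidths,

$$\|f\|_1\|\hat p-p\|_\infty\ge\int(f-\Lambda)_+\,d\mu'-\int f.$$

The limit of the right side is at least $\int(\rho-1)f-2\int\Lambda$. Hence

$$\liminf M_n(k)\ge\frac{\kappa^{-1/2}\|f\|_2-C\|\Delta f\|_1}{\|f\|_1}.\tag{4.3}$$

Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 for $|x|\le1$ and to 0 for $|x|\ge2$. If $d\le3$, take $f(x)=\chi(x/R)$. The norms $\|f\|_2$, $\|\Delta f\|_1$ and $\|f\|_1$ are constant multiples of $R^{d/2}$, $R^{d-2}$ and $R^d$. With $R=(C_1\kappa)^{1/(4-d)}$ and $C_1$ large, the bound (4.3) is at least $cR^{-2}$.

If $d=4$, take $f(x)=(1+|x|^2)^{-1}\chi(x/R)$. In this dimension

$$\Delta(1+|x|^2)^{-1}=-8(1+|x|^2)^{-3}.$$

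The terms of $\Delta f$ that involve derivatives of the cutoff are $O(R^{-4})$ on a set of volume $O(R^4)$. Thus $\|\Delta f\|_1\le C$, while $\|f\|_2^2\ge c\log R$ and $\|f\|_1\le CR^2$. With $R=e^{C_1\kappa}$, the bound is again at least $cR^{-2}$. This proves Theorem 2(ii), which is trivial for $d\ge5$.

### *4.3. A Shallow Depression*

Let $K$ be normal and $\kappa\ge1$. Let $\rho(y)$ equal 0 for $|y|<\gamma$, equal $1-\varepsilon$ for $\gamma\le|y|<1$, and equal 1 elsewhere. Since $I(\rho)\le C(\gamma^d+\varepsilon^2)$, Lemma 5 applies with $\varepsilon=c\kappa^{-1/2}$ and $\gamma$ small. Take $Q=[-R,R)^d$ with $R\ge3$. The $\mu'$-mass of $[1,3)^d$ tends to $2^d$, so the bandwidth that (2.1) uses at $z_n$ is eventually at most $3\sqrt d$.

The ball $|y|\le\gamma/2$ eventually has no mass. Outside it, the functions $K_h$ with $0<h\le3\sqrt d$ are uniformly bounded and equicontinuous. Uniformly in such $h$, therefore,

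$$\int_QK_h\,d\mu'\to\int_QK_h\rho\le1-\varepsilon\,\mathbf P\{3\sqrt d|Z|<1\}.$$

By (4.2), the observations outside $z_n+Q$ restore at most half of this deficit if $R$ is large. Since $p_n(z_n)\to1$, Theorem 2(iii) follows.

## 5. Proof of Theorem 1

### *5.1. A Harnack Inequality with an Exceptional Set*

The following lemma is what allows the holes in the sample to be filled.

**(6) Lemma.** *Let $u(\cdot,t)=\phi_t*u_0$, with $u_0$ real, bounded and measurable, and let $E\subset\mathbf R^d$ have $|E|\le1$. Suppose $|u(\cdot,2)|\le1$, and $u(x,t)\ge-1$ for $x\notin E$ and $0<t\le2$. Then $|u(\cdot,1)|\le C$, where $C$ depends only on $d$.*

For empty $E$ this is Harnack's inequality. With a two-sided bound off $E$ it would be an observability inequality, of the kind studied by Apraiz, Escauriaza, Wang and Zhang (2014). We have only a one-sided bound, because an observation cannot contribute negative mass. Two ideas in the proof come from nodal geometry. Complex extension supplies a small cube on which growth is controlled (Donnelly and Fefferman, 1988), and a solution that is appreciably negative only on a thin set must grow quickly (compare Nazarov, Polterovich and Sodin, 2005).

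We use two classical facts about the equation $\partial_sv=\frac12\Delta v$ (Moser, 1964; Lieberman, 1996). First, a continuous subsolution $W\ge0$ satisfies

$$W(y,s)\le C\gamma^{-d-2}\int_{s-\gamma^2}^s\int_{|y'-y|\le\gamma}W\tag{5.1}$$

whenever the cylinder lies in its domain. Second, a nonnegative solution on $[-\frac12,\frac12]^d\times[-\frac12,1]$ satisfies

$$v(0,0)\le Cv(0,\tfrac12).\tag{5.2}$$

We also need an estimate for plurisubharmonic functions.

**(7) Lemma.** *Let $\Psi\le0$ be plurisubharmonic on $\{\zeta\in\mathbf C^d:\max|\zeta_j|<4\}$, with $e^\Psi$ continuous and $\Psi(0)>-\infty$. For $0<r\le\frac12$ put $\Psi^*(x)=\max\{\Psi(x+s):s\in[-r,r]^d\}$. Then*

$$\int_{[-1,1]^d}|\Psi|\le C|\Psi(0)|,\qquad\int_{[-1,1]^d}(\Psi^*-\Psi)\le Cr\log(1/r)\,|\Psi(0)|.$$

*Proof.* Let $d=1$. By the Riesz decomposition, $\Psi$ is a nonpositive harmonic function minus the Green potential of a positive measure $\sigma$ on the disc. The Green function is $\log(|16-\bar a\zeta|/(4|\zeta-a|))$. Evaluation at 0 gives $\sigma\{|a|\le2\}\le|\Psi(0)|/\log2$.

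Remove the potential of this part of $\sigma$. What remains is nonpositive and harmonic on $|\zeta|<2$, and is at least $\Psi(0)$ at the origin. By Harnack's inequality for harmonic functions,

$$\Psi(\zeta)=\int_{|a|\le2}\log|\zeta-a|\,\sigma(da)+U(\zeta),\qquad|U|+|\nabla U|\le C|\Psi(0)|\ \text{ on }|\zeta|\le\tfrac32.$$

The first inequality follows by integration. For the second, use

$$\Psi^*(x)-\Psi(x)\le\int_{|a|\le2}\log\Big(1+\frac r{|x-a|}\Big)\sigma(da)+Cr|\Psi(0)|$$

and $\int_{-1}^1\log(1+r/|x-a|)\,dx\le Cr\log(1/r)$.

For general $d$, the first inequality follows by treating one coordinate at a time. Let $\Psi_j$ be the maximum of $\Psi$ over real shifts of size at most $r$ in each of the first $j$ coordinates. Then $\Psi\le\Psi_{j-1}\le0$, and $\Psi_{j-1}$ is subharmonic in $\zeta_j$. Hence

$$\int_{-1}^1(\Psi_j-\Psi_{j-1})\,dx_j\le Cr\log(1/r)\,|\Psi(x_1,\ldots,x_{j-1},0,x_{j+1},\ldots,x_d)|.$$

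Integrate over the other coordinates by means of the first inequality, and sum over $j$. $\square$

*Proof of Lemma 6.* For $t\ge2$ we have $|u|\le1$, so $u\ge-1$ off $E$ at all times. It is enough to bound the finite number

$$\theta=\sup_{x,t}t^2\log|u(x,t)|,$$

and we may suppose $\theta\ge1$. Because $u$ is bounded, near-maximizing times stay away from 0. So there are $x_0$ and $t_0<2$ with $\log|u(x_0,t_0)|\ge H-1$, where $H=\theta/t_0^2\ge\theta/4$.

Replace $u$ by $u(x_0+\sqrt{t_0}\,x,\,t_0t)$, and transform $E$ accordingly. Since $t_0^{-d/2}\le H^{d/4}$, we now have

$$\log|u(x,t)|\le H/t^2,\qquad\log|u(0,1)|\ge H-1,\qquad|E|\le H^{d/4}.$$

We show that this is impossible for large $H$. Below, $o(\cdot)$ refers to $H\to\infty$ and is uniform in $u$ and $E$.

*Complex extension.* The function $u(\cdot,t)=\phi_s*u(\cdot,t-s)$ is entire, and $|\phi_s(x+iy)|=e^{|y|^2/(2s)}\phi_s(x)$. For $\frac12\le t\le\frac32$ and $0<|y|\le\sqrt H/4$, the choice $s=|y|/\sqrt H$ gives

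$$\log|u(x+iy,t)|\le\frac{|y|^2}{2s}+\frac H{(t-s)^2}\le\frac H{t^2}+C\sqrt H\,|y|.$$

Put $w(t)=t^{-2}+(t-1)^2$ and

$$\Psi(\zeta)=\max_{1/2\le t\le3/2}\{\log|u(\zeta,t)|-Hw(t)\}.$$

Then $e^\Psi$ is continuous, $\Psi$ is plurisubharmonic, and $\Psi(0)\ge-1$. Set

$$R=H^{3/8},\qquad r=H^{-9/20},\qquad B=Hr^2=H^{1/10}.$$

On the polydisc of radius $4R$ we have $\Psi\le C_1H^{7/8}$.

*Choice of a small cube.* Let $\Psi^*(x)$ be the maximum of $\Psi$ on $x+[-r,r]^d$. Apply Lemma 7 to $\Psi(R\zeta)-C_1H^{7/8}$, with $r/R$ in place of $r$. The averages of $|\Psi|$ and of $\Psi^*-\Psi$ over $[-R,R]^d$ are at most $CH^{7/8}$ and $CH^{1/20}\log H$, respectively. By Fubini's theorem, the average of $r^{-d}|E\cap(x+[-r,r]^d)|$ is at most $|E|/R^d\le H^{-d/8}$. Markov's inequality provides a real point $x_1$ with

$$|\Psi(x_1)|=o(H),\qquad\Psi^*(x_1)-\Psi(x_1)=o(B),\qquad|E'|\le4H^{-d/8},$$

where $E'=\{y\in[-1,1]^d:x_1+ry\in E\}$.

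Let the maximum defining $\Psi(x_1)$ be attained at $t_1$. Since $\Psi(x_1)\le-H(t_1-1)^2$, we have $t_1=1+o(1)$. It follows that $\log|u(x_1,t_1)|=H+o(H)$. On $[-1,1]^d\times[-1,1]$ define

$$v(y,s)=u(x_1+ry,\,t_1+r^2s)/|u(x_1,t_1)|.$$

This solves the heat equation, $|v(0,0)|=1$, and $v(y,s)\ge-e^{-H/2}$ for $y\notin E'$. Because $w'(1)=-2$,

$$\log|v(y,s)|\le\Psi^*(x_1)-\Psi(x_1)+H\{w(t_1+r^2s)-w(t_1)\}=-2Bs+o(B).$$

In particular, $|v|\le e^{3B}$ throughout and $|v(0,\frac12)|\le e^{-B/2}$.

*The contradiction.* The function $W=(-v-e^{-H/2})_+$ is a subsolution that vanishes for $y\notin E'$. By (5.1), its value at a point is at most $C\gamma^{-d}|E'|$ times its maximum on the cylinder of radius $\gamma$ below that point. Take $\gamma=C_2H^{-1/8}$, with $C_2$ so large that this factor is at most $1/e$.

Starting in $[-\frac12,\frac12]^d\times[-\frac12,1]$, we may repeat the estimate $\lfloor1/(2\gamma)\rfloor$ times without leaving the domain. On that set, therefore,

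$$W\le\exp(3H^{1/10}-cH^{1/8})=o(1).$$

Thus $v+\varepsilon\ge0$ there for some $\varepsilon=o(1)$, and so $v(0,0)=1$. Now (5.2) gives $1\le C(e^{-B/2}+\varepsilon)$, which fails for large $H$. $\square$

### *5.2. Bandwidths for a Profile*

For the moment, allow the mass at $y$ to be divided among several variances according to a probability distribution $\nu(y,dt)$.

**(8) Lemma.** *There is a $\delta_0>0$, depending only on $d$, with the following property. If $\rho$ is a profile with $I(\rho)\le\delta$, where $0<\delta\le\delta_0$, then there is a Markov kernel $\nu$ from $\mathbf R^d$ to $[1,3]$ such that*

$$\Big|\iint\phi_t(x-y)\,\nu(y,dt)\,\rho(y)\,dy-1\Big|\le\psi_d(c/\delta)\quad\textit{for all }x.$$

*Proof.* The measures $\pi$ on $\mathbf R^d\times[1,3]$ with first marginal $\rho(y)\,dy$ form a convex, vaguely compact set. On it, $\int\phi_t(x-y)\,d\pi$ is continuous and affine in $\pi$ for each $x$. By compactness and disintegration, it suffices to meet the bound at finitely many points $x_1,\ldots,x_m$. By the minimax theorem, it then suffices to show that

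$$\int\rho(y)\min_{1\le t\le3}u(y,t)\,dy-\sum a_j\le\psi_d(c/\delta)\tag{5.3}$$

whenever $u(y,t)=\sum a_j\phi_t(y-x_j)$ and $\sum|a_j|\le1$. We may assume that $u$ is not identically zero.

Write $u_t=u(\cdot,t)$ and put

$$g=u_3-\min_{1\le t\le3}u_t,\qquad E=\{\rho<\tfrac12\},\qquad G=\int_{E^c}g,\qquad S=\|u_3\|_2+\|u_3\|_\infty.$$

Then $g\ge0$ and $|E|\le\delta/\Phi(\frac12)\le7\delta$. Since $\int u_3=\sum a_j$, the left side of (5.3) equals $\int(\rho-1)u_3-\int\rho g$.

Now $\Phi(s)\ge c\min\{(s-1)^2,|s-1|\}$. Use the Cauchy-Schwarz inequality on $\{\rho\le2\}$ and the supremum of $|u_3|$ on $\{\rho>2\}$. This bounds the left side of (5.3) by

$$C\sqrt\delta\,S-\tfrac12G.\tag{5.4}$$

It remains to bound $S$ in terms of $G$.

The union of $E$ and $\{y\notin E:g(y)>2G\}$ has measure at most $7\delta+\frac12\le1$. Off this set, $u_t\ge-S-2G$ for $1\le t\le3$. Lemma 6, applied to $u_{1+t}/(S+2G)$, yields $\|u_2\|_\infty\le C(S+G)$. The function $u_3-u_2$ has integral zero and is at most $g$. Consequently

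$$A:=\|u_3-u_2\|_1=2\int(u_3-u_2)_+\le2G+C|E|(S+G)\le C(G+\delta S).\tag{5.5}$$

The Fourier transform of $u_3$ satisfies

$$|\hat u_3(\omega)|\le\min\{1,\ A/(e^{|\omega|^2/2}-1)\}.$$

Take $0<\tau\le1$. Use the first bound for $|\omega|\le\tau$ and the second elsewhere, to get

$$S\le C(\|\hat u_3\|_2+\|\hat u_3\|_1)\le C(\tau^{d/2}+JA),\qquad J^2=1+\int_\tau^1s^{d-5}\,ds.$$

Suppose $\delta J^2\le c_1$, with $c_1$ a small constant. On substituting (5.5), the term in $S$ can be absorbed on the left, which leaves $S\le C(\tau^{d/2}+JG)$. If $c_1$ is small enough, (5.4) is then at most $C\sqrt\delta\,\tau^{d/2}$.

For $d\le3$ we have $J^2\le\tau^{d-4}$, and the choice $\tau=(\delta/c_1)^{1/(4-d)}$ gives the bound $C\delta^{2/(4-d)}$. For $d=4$, the choice $\tau=\exp(1-c_1/\delta)$ gives at most $e^{-c/\delta}$. For $d\ge5$ we have $J^2\le2$ for every $\tau$, so $\tau$ may tend to zero. In each case (5.3) holds if $\delta_0$ is small. $\square$

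### *5.3. Bandwidths for the Sample*

Return to the scale of Sect. 4. Set

$$\alpha=(15\cdot5^d)^{-1},\qquad\delta=7\cdot2^d/(\alpha\kappa).$$

Choose $\kappa_0\ge3\cdot5^d$ so that $\delta\le\delta_0$ for $\kappa\ge\kappa_0$. Let $\varepsilon$ be the bound in Lemma 8 for this $\delta$. It has the form $\psi_d(c\kappa)$.

Fix $\eta\in(0,1)$. For $\eta\le q\le1$, let $\ell(q)$ be the integer power of 2 with $2^{-d}\alpha<q\,\ell(q)^d\le\alpha$. Only finitely many values occur. Let $T\subset(0,\infty)$ be a compact interval containing all the intervals $[\ell(q)^2,3\ell(q)^2]$. For $t\in T$,

$$\phi_t(x)+|\nabla\phi_t(x)|+|\partial_t\phi_t(x)|\le C_\eta e^{-|x|},\tag{5.6}$$

where $C_\eta$ denotes a constant depending only on $d$ and $\eta$.

Next fix a large power of 2, called $R$, with $1/R\le\ell(1)$. The cubes in the grid of side $1/R$ will be called cells. Let $\bar\mu$ be the histogram equal to $\mu(D)/|D|$ on each cell $D$. For $j\in\mathbf Z^d$ define

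$$B_j=Rj+[-R,R)^d,\qquad B_j'=Rj+[-2R,2R)^d,\qquad q_j=\max\{p_n(Rj),\eta\},\qquad\ell_j=\ell(q_j).$$

By uniform continuity, $p_n=p_n(Rj)+o(1)$ within any fixed distance of $B_j$, uniformly in $j$. The assertions that follow hold almost surely for all large $n$, simultaneously in $j$.

*Permitted variances.* Within any fixed distance of $B_j$, each grid cube $Q$ of side $\ell_j$ has $\int_Qp_n\le2\alpha\le e^{-2}5^{-d}$. Lemma 4 gives

$$\mu(Q)\le5^{-d}.\tag{5.7}$$

A closed ball of radius $2\ell_j$ meets at most $5^d$ such cubes. Every observation in $B_j$ may therefore use any variance up to $3\ell_j^2$.

*Local entropy.* Call $j$ dense if $p_n(Rj)\ge\eta$. There are $O(n)$ dense indices, since $\{p\ge\eta\}$ is bounded. For dense $j$, let $\rho_j$ equal $\bar\mu/q_j$ on $B_j'$ and 1 elsewhere. We claim that

$$\ell_j^{-d}I(\rho_j)\le\delta.\tag{5.8}$$

Let $N_D$ be the number of observations in a cell $D\subset B_j'$, let $m_D$ be its mean, and put $Y_D=m_D\Phi(N_D/m_D)$. For a sample of Poisson size the $Y_D$ are independent. Chernoff's bounds for the two tails give $\mathbf P\{Y_D>s\}\le2e^{-s}$, whence $\mathbf Ee^{Y_D/2}\le3$. The number of cells in $B_j'$ is fixed, so

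$$\mathbf P\Big\{\sum_DY_D>6\log n\Big\}=O(n^{-3}).$$

This remains summable after multiplication by $e\sqrt n$ and by the number of dense indices. For the original sample, then, eventually $\sum_DY_D\le6\log n$ for every dense $j$.

Put $m=kq_jR^{-d}$. Then $m_D/m\to1$ uniformly, and $N_D\le e^2k$ by (4.2). Hence

$$kq_jI(\rho_j)=\sum_Dm\Phi(N_D/m)=\sum_D\{Y_D+N_D\log(m_D/m)+m-m_D\}\le6\log n+o(k).$$

Thus $q_jI(\rho_j)\le7/\kappa$ eventually, and (5.8) follows from $q_j\ell_j^d>2^{-d}\alpha$.

*Local solutions.* For dense $j$, the left side of (5.8) is the entropy of $\rho_j(\ell_j\,\cdot)$. Apply Lemma 8 to that profile and scale back, obtaining a Markov kernel $\nu_j$ into $[\ell_j^2,3\ell_j^2]$. For the other $j$, let $\nu_j$ be the point mass at $\ell_j^2$. Define

$$F_j(x)=\iint\phi_t(x-y)\,\nu_j(y,dt)\,\bar\mu(y)\,dy.$$

Let $x\in B_j$. By (4.2) and (5.6), the region outside $B_j'$ contributes at most $C_\eta/R$ to this integral. The same is true with $q_j$ in place of $\bar\mu$. For dense $j$ it follows that $|F_j(x)-q_j|\le\varepsilon+C_\eta/R$. For the other $j$, (5.7) bounds the contribution of $B_j'$ by $C\ell_j^{-d}\le C\eta$. In either case,

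$$|F_j-p_n|\le\varepsilon+C\eta+C_\eta/R+o(1)\quad\text{on }B_j.\tag{5.9}$$

*Piecing together.* Let

$$\chi_j(x)=\prod_{l=1}^d(1-|x_l/R-j_l|)_+.$$

These functions sum to 1, each $\chi_j$ vanishes off $B_j$, and $\sum_j|\chi_j(x)-\chi_j(y)|\le C|x-y|/R$. Put $\nu(y,\cdot)=\sum_j\chi_j(y)\nu_j(y,\cdot)$, and define $F$ from $\nu$ as $F_j$ was defined from $\nu_j$. By (4.2) and (5.6),

$$\Big|F(x)-\sum_j\chi_j(x)F_j(x)\Big|\le\frac{C_\eta}R\int|x-y|e^{-|x-y|}\bar\mu(y)\,dy\le\frac{C_\eta}R.$$

So $F$ satisfies the bound (5.9) on all of $\mathbf R^d$.

*Rounding.* Finally, each observation must receive a single variance. Consider a cell $D$ with center $y_D$ and with $N_D\ge1$ observations. Let $\nu_D$ be the average of $\nu(y,\cdot)$ over $y\in D$. Give these observations, in any order, variances $t_i$ equal to the quantiles of $\nu_D$ at levels $1/N_D,2/N_D,\ldots,1$. Each is at most $3\ell_j^2$ for some $j$ with $D\subset B_j$, and so is permitted.

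The empirical distribution function of these $t_i$ is within $1/N_D$ of the distribution function of $\nu_D$. Integration by parts gives

$$\Big|\sum_{y_i\in D}\phi_{t_i}(x-y_D)-N_D\int\phi_t(x-y_D)\,\nu_D(dt)\Big|\le\int_T|\partial_t\phi_t(x-y_D)|\,dt.$$

After summation over the cells and division by $k$, this error is at most $C_\eta R^d/k$. Replacing each point by the center of its cell, in (4.1) or in the integral defining $F$, costs at most $C_\eta/R$, again by (4.2) and (5.6). The estimator with $h_i=\sqrt{t_i}$ therefore shows that

$$M_n(k)\le\varepsilon+C\eta+C_\eta/R+C_\eta R^d/k+o(1).$$

Let $n\to\infty$, then $R\to\infty$, and then $\eta\to0$, the last two through countable sequences. This gives $\limsup M_n(k)\le\varepsilon=\psi_d(c\kappa)$ almost surely. $\square$
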